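\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Online Admission Control for Electric Vehicles with Probabilistic Solar Forecasts: Tight Bounds for CVaR Limits and an Almost Polynomial Lower Bound for Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider parking facilities that sell irrevocable charging reservations against a probabilistic solar forecast. The requests are adversarial but do not depend on the weather. Demands are small, and valuations are bounded and at least twice the grid cost. The benchmark knows all requests, sees the same forecasts, and obeys the same limit on transformer overload. We show that the achievable competitive ratio depends sharply on how this limit is written. If it bounds the conditional value-at-risk (CVaR) of peak utilization, deterministic posted prices are $O(\log^3\Lambda)$-competitive for every known forecast process, where $\Lambda$ combines the system size, the value and supply ranges, and the risk level. This order is optimal in the worst case. If it bounds the probability of overload by $\delta$, there are day-ahead forecasts over $T$ slots for which every randomized mechanism has ratio at least $\frac14\min\{1/\delta,T^{\Omega(1/\log\log T)}\}$, even with equal valuations and unit demands. The dependence on $\delta$ is tight up to a factor $O(\log\Lambda)$. When overloaded days earn nothing, the lower bound is $T^{\Omega(1/\log\log T)}$ for every $\delta\le1/2$. The lower bounds use no computational assumption.
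\end{abstract}

\section*{Notation}
\begin{align*}
&T && \text{Number of time slots}\\
&s_l(t),\ G_l(t),\ \pi_l(t) && \text{Solar output, transformer limit and grid price at facility } l\\
&\rho && \text{Largest ratio of highest to lowest possible supply in a slot}\\
&\mathcal F_n && \text{Weather information available when user } n \text{ books}\\
&\mathcal O_n,\ v_{no} && \text{Options of user } n \text{ and their values}\\
&R,\ a_{no}(r) && \text{Number of firm resources; share of resource } r \text{ used by an option}\\
&\mathcal G,\ \hat a_{no}(g) && \text{Facility--slot pairs; share of the realized supply at } g \text{ used by an option}\\
&Z,\ \delta && \text{Peak supply utilization; risk level}\\
&L,\ U,\ \Lambda && \text{Valuation bounds; } \Lambda=\rho RU/(L\delta)
\end{align*}

\section{Introduction}

A parking facility that takes charging reservations promises energy before it knows what its solar panels will produce. It also does not know which drivers will ask next. Online pricing addresses the second uncertainty, and risk constraints are the usual tool for the first. This paper asks whether one mechanism can address both.

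Tucker and Alizadeh \cite{TA} combined the two uncertainties in a reservation system for electric vehicles. They describe the forecast by confidence intervals and sell only against the lower endpoints. The competitive ratio they state, relative to an optimum that knows the solar output, grows linearly with the ratio of the upper and lower supply estimates. Their model treats the intervals as certain and nested. Once a forecast may fail with probability $\delta$, the operator has a further decision to make: which weather outcomes to leave unprotected. The best choice depends on requests that have not yet arrived, and each reservation fixes part of it for good.

With known supply, prices that rise with utilization give logarithmic ratios \cite{AAP,HK,Sun,EFKN}. With known demand, chance constraints are standard in power systems \cite{BCH}. They are convex for log-concave supply \cite{Prekopa}, and CVaR \cite{RU} is their usual conservative convex substitute \cite{NS}. Paper \cite{CKMZ} studies online bin packing with a separate chance constraint for each machine. Paper \cite{CSLW} applies CVaR to an online algorithm's own randomness. We know of no earlier competitive analysis of adversarial admission under a joint chance constraint on arbitrarily correlated supply.

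Two lines of work are closest in technique. Papers \cite{KMS,KMPS} obtain polylogarithmic ratios for online problems with composed norms. For a day-ahead forecast, a CVaR limit on peak utilization is a constraint of this kind. Our prices likewise come from a smoothed norm; the new points are evolving forecasts, deterministic posted prices and the tight exponent. Hoppenworth, Long, Mahabadi and Tarnawski \cite{HLMT} prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. They use a hidden polynomial whose past values reveal nothing about its next value. Our main lower bound uses that idea too. It reaches an almost polynomial bound for our problem through recursive degree reduction, a method from probabilistically checkable proofs \cite{DFKRS,DHK}.

The contributions are as follows. They assume small demands, bounded valuations of at least twice the grid cost, and requests that do not depend on the weather. The benchmark knows the requests, but has no more weather information than the mechanism.
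\begin{enumerate}
\item Under a CVaR limit, deterministic posted prices are $O(\log\Lambda\cdot\log(R/\delta)\cdot\log 4\rho)$-competitive. The forecast process must be known, but may have any correlations and any revisions (Proposition~\ref{p:upper}).
\item No randomized mechanism improves the worst-case order $\log^3\Lambda$ (Proposition~\ref{p:cube}).
\item Under a chance constraint, the ratio can be as large as $\frac14\min\{1/\delta,T^{\Omega(1/\log\log T)}\}$. If overloaded days earn nothing, it can be $T^{\Omega(1/\log\log T)}$ at any fixed confidence level of at least one half (Proposition~\ref{p:main}). On these instances greedy admission would be optimal if the solar output were known.
\item For a log-concave day-ahead forecast, our mechanism is within $O(\log^4\Lambda)$ of the best fixed chance-constrained allocation (Corollary~\ref{c:lc}).
\end{enumerate}

Section~\ref{s:model} gives the model and the benchmark. Section~\ref{s:mech} presents the mechanism and its guarantees. Section~\ref{s:lower} proves the lower bounds.

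\section{System Model}\label{s:model}

\subsection{Facilities, Forecasts, and Users}

We use the facilities and reservations of \cite{TA}. Facility $l$ has $M_l$ chargers, each with $C_l$ cables and output $E_l$ per slot. Its supply in slot $t\in\{1,\dots,T\}$ is $s_l(t)+G_l(t)$, where $G_l(t)>0$. Energy beyond $s_l(t)$ costs $\pi_l(t)\ge0$ per unit.

The solar outputs are random, with sure bounds $0\le\underline s_l(t)\le s_l(t)\le\overline s_l(t)$. The bounds may be just zero and the panel rating. Put
\[
\rho=\max_{l,t}\frac{\overline s_l(t)+G_l(t)}{\underline s_l(t)+G_l(t)}.
\]
A \emph{forecast process} is a filtration on the same probability space, and the operator knows its joint law with the solar outputs. We write $\mathcal F_n$ for the information available when user $n$ books. The forecast is \emph{day-ahead} if every $\mathcal F_n$ is trivial, so that all bookings see the same joint distribution.

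An adversary fixes a finite sequence of requests and booking times. It knows the mechanism and the forecast law, but not the realized weather or the mechanism's coins. User $n$ has a finite set $\mathcal O_n$ of options. Option $o$ has value $v_{no}$ and specifies a facility, a charger, a cable for the whole stay, and an energy schedule $e_{no}(t)$. The operator must at once reject the user or commit to one option.

There are three kinds of \emph{firm resources} in each slot: the cables of a charger, the output of a charger, and the highest possible supply $\overline s_l(t)+G_l(t)$ of a facility. Let $R$ be their total number, and let $a_{no}(r)$ be the fraction of resource $r$ that an option uses. Firm capacities may never be exceeded.

For $g=(l,t)\in\mathcal G$, an option at facility $l$ uses the random fraction $\hat a_{no}(g)=e_{no}(t)/(s_l(t)+G_l(t))$ of the realized supply. Options elsewhere use none of it. Let $y_r$ and $y_g$ be the sums of $a_{no}(r)$ and $\hat a_{no}(g)$ over the accepted options. The \emph{peak utilization} is the final value of $Z=\max_g y_g$. Some transformer is overloaded exactly when $Z>1$. Note that $Z\le\rho$ and $\hat a_{no}(g)\le\rho\max_r a_{no}(r)$.

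Fix $\delta\in(0,1/2]$ and known valuation bounds $0<L\le U$. Define
\[
\Lambda=\frac{\rho RU}{L\delta},\qquad K=2\ln(120\Lambda),\qquad q=\lceil\log_2(R/\delta)\rceil,\qquad \epsilon=\frac1{28qK}.
\]
Throughout, every option satisfies the following assumptions.
\begin{itemize}
\item[(A1)] \emph{Bounded valuations:} $v_{no}\ge L\sum_r a_{no}(r)$, and $v_{no}\le Ua_{no}(r)$ whenever $a_{no}(r)>0$.
\item[(A2)] \emph{Margin over the grid:} $v_{no}\ge2\sum_t\pi_l(t)e_{no}(t)$.
\item[(A3)] \emph{Small demands:} $a_{no}(r)\le\epsilon$ and $\hat a_{no}(g)\le\epsilon$ always.
\end{itemize}
Assumptions (A1) and (A3) are quantitative versions of assumptions in \cite{TA}. Assumption (A2) follows from the condition $L_g>\pi_l(t)$ needed by the price function there.

\subsection{Risk Limits and the Offline Problem}

We compare a joint chance constraint with a CVaR limit:
\begin{gather}
\Pr[Z>1]\le\delta,\tag{PR}\\
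\min_{\eta\ge0}\Big\{\eta+\tfrac1\delta\,\E(Z-\eta)^+\Big\}\le1.\tag{CV}
\end{gather}
Probabilities are over the weather and any coins. Limit (CV) says that peak utilization averages at most one over the worst $\delta$ fraction of days. It provides an $\eta\in[0,1]$ with $\E(Z-\eta)^+\le\delta(1-\eta)$. Hence (CV) implies (PR), by Markov's inequality. It also implies
\begin{equation}\label{e:cv}
\E(Z-1)^+\le\delta,\qquad \E[Z\mathbf 1_A]\le\delta\ \text{ whenever }\Pr[A]\le\delta.
\end{equation}

Welfare is accepted value minus energy cost. By (A2), it always lies between half the accepted value and the accepted value. By default, reservations are served and counted on overloaded days too. Under \emph{strict accounting}, an overloaded day has welfare zero.

An \emph{offline policy} knows the whole request sequence, but chooses the option of user $n$ from $\mathcal F_n$ and its own coins. A mechanism is \emph{$\alpha$-competitive under a limit} if, on every request sequence, it meets the limit and earns at least $1/\alpha$ times the expected welfare of every offline policy that meets it. Thus the ratio measures only the loss from not knowing the requests.

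\section{Online Allocation Mechanism}\label{s:mech}

\subsection{Risk-Adjusted Marginal Prices}

Firm resources receive exponential prices, as in \cite{AAP,TA}. Supply is priced through a smooth proxy for the excess peak utilization. Put
\[
x_g=1+7y_g,\qquad \nu=\Big(\frac1{|\mathcal G|}\sum_g x_g^q\Big)^{1/q},\qquad
\psi(\nu)=\begin{cases}\frac2q(\nu/2)^q,&\nu\le2,\\ \frac2q+\nu-2,&\nu\ge2.\end{cases}
\]
The partial derivative of $\psi(\nu)$ with respect to $x_g$ is
\[
w_g=\frac1{|\mathcal G|}\Big(\frac{x_g}{\max\{2,\nu\}}\Big)^{q-1}.
\]
The power mean inequality and $\nu\ge1$ give
\begin{equation}\label{e:w}
\sum_g w_g\le\psi'(\nu)\le\min\{1,\ q\psi(\nu)\}.
\end{equation}
With $\lambda_0=L/(4\rho)$ and $\Psi=\E\psi(\nu)$, set
\begin{equation}\label{e:prices}
p_r=\frac L4e^{Ky_r},\qquad \lambda=\lambda_0\exp\big(K(\Psi-\psi(1))/\delta\big).
\end{equation}
User $n$ is offered option $o$ at the price
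\begin{equation}\label{e:pay}
\hat p_{no}=\sum_r p_r a_{no}(r)+\lambda\,\E\Big[\sum_g w_g\hat a_{no}(g)\ \Big|\ \mathcal F_n\Big],
\end{equation}
where all quantities are evaluated before her request.

The mean $\Psi$ is taken over all forecast paths, including those that did not occur. The operator finds it by replaying the reported requests on those paths. On a finite scenario tree this takes one option search per node and request. In particular, $\lambda$ is not random once the request sequence is fixed.

\subsection{Algorithm and Performance Guarantees}

\begin{algorithm}[h]
\caption{\textsc{OnlineRiskPricing}}\label{alg}
\begin{algorithmic}[1]
\STATE Set all loads to zero.
\FOR{each user $n$}
\STATE On every forecast path, compute the prices \eqref{e:pay}.
\STATE On every path, choose an option that maximizes $v_{no}-\hat p_{no}$, with fixed tie-breaking. Reject if the maximum is negative.
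\STATE Carry out the decision and collect the payment on the realized path.
\STATE Update the loads on all paths, and then \eqref{e:prices}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A user's report does not affect the resource prices she faces. For a given booking time, she therefore cannot gain by misreporting.

\begin{proposition}\label{p:upper}
Assume (A1)--(A3). For every forecast process, Algorithm~\ref{alg} respects the firm capacities and meets (CV), and hence (PR). Any offline policy whose peak utilization satisfies $\E(Z^*-1)^+\le\kappa\delta$ earns at most
\[
4\big(1+2K+28Kq(2+\kappa\ln4\rho)\big)
\]
times the algorithm's expected welfare. In particular, the algorithm is $O(\log\Lambda\cdot\log(R/\delta)\cdot\log4\rho)$-competitive under (CV).
\end{proposition}

\begin{proof}
Let $V$ be the expected value accepted so far. Payments never exceed accepted values.

\emph{Firm resources.} If $y_r>1/2$, then $p_r>30L\Lambda>U$, so by (A1) no option using $r$ is accepted. Thus $y_r\le1/2+\epsilon\le1$, and (A1) gives $V\le UR$. We have $e^u-1\le2u$ on $[0,1]$. An accepted option therefore raises $p_r$ by at most $2Kp_ra_{no}(r)$, and
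\begin{equation}\label{e:firm}
\E\sum_r(p_r-L/4)\le2KV.
\end{equation}

\emph{The price of risk.} Note that $\psi(1)\le\delta$. We show by induction over requests that
\begin{equation}\label{e:inv}
\Psi\le\psi(1)+\delta\le2\delta,\qquad \lambda-\lambda_0\le28KV/\delta.
\end{equation}
Add the chosen option continuously. Each $x_g$ grows by a factor of at most $1+7\epsilon$, and $\nu$ does not decrease. So $w_g$ stays below $(1+7\epsilon)^{q-1}\le2$ times its starting value. Using \eqref{e:w},
\[
\Delta\Psi\le14\,\E\sum_g w_g\hat a_{no}(g)\le14\epsilon q\Psi\le\delta/K.
\]
It follows that
\[
\Delta\lambda\le\frac{2K\lambda}{\delta}\Delta\Psi\le\frac{28K}{\delta}\cdot\lambda\,\E\sum_g w_g\hat a_{no}(g).
\]
The chosen option is $\mathcal F_n$-measurable, so the last factor is the expected second term of the payment \eqref{e:pay}. This proves the second part of \eqref{e:inv} after the request. Since $V\le UR$, we get $\lambda/\lambda_0\le1+112K\Lambda\le e^K$, which proves the first part.

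\emph{The risk limit.} Since $|\mathcal G|^{1/q}\le2$, we have $1+7Z\le2\nu\le4+2\psi(\nu)$. Hence $\E(Z-3/7)^+\le2\Psi/7\le4\delta/7$. Taking $\eta=3/7$ gives (CV).

\emph{Past prices.} A weight $w_g$ can fall over time, so we must bound $\Sigma=\sum_g\max_n w_{g,n}$. Here the second subscript counts requests. Put $S_n=|\mathcal G|^{-1}\sum_g x_{g,n}^{q-1}$, so that $S_0=1$ and $S_n\le\nu_n^{q-1}$. As $\nu_n$ is nondecreasing,
\[
\max_n w_{g,n}\le w_{g,0}+\sum_{n\ge1}\frac{x_{g,n}^{q-1}-x_{g,n-1}^{q-1}}{|\mathcal G|\max\{2,\nu_n\}^{q-1}}.
\]
Summing over $g$, and writing $\nu$ for its final value, we obtain
\[
\Sigma\le2^{1-q}+\sum_{n\ge1}\frac{S_n-S_{n-1}}{\max\{2^{q-1},S_n\}}\le\int_0^{\nu^{q-1}}\frac{du}{\max\{2^{q-1},u\}}.
\]
The integral equals $(\nu/2)^{q-1}$ if $\nu\le2$, and $1+(q-1)\ln(\nu/2)$ otherwise. In both cases it is at most $q\psi(\nu)$. Also $\nu\le1+7\rho\le8\rho$. Therefore
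\begin{equation}\label{e:sigma}
\E\Sigma\le2q\delta,\qquad \Sigma\le q\ln4\rho.
\end{equation}

\emph{Comparison.} Let the offline policy accept expected value $V^*$. Suppose it gives user $n$ the option $o$. Then $v_{no}$ is at most $\hat p_{no}$ plus the value that the algorithm accepts from user $n$.

Split $p_r$ as $L/4+(p_r-L/4)$ and $\lambda$ as $\lambda_0+(\lambda-\lambda_0)$. By (A1), \eqref{e:w} and $\hat a_{no}(g)\le\rho\max_r a_{no}(r)$, each of the two initial parts contributes at most $v_{no}/4$ to $\hat p_{no}$. The offline choice depends only on $\mathcal F_n$ and independent coins, so the conditional expectation in \eqref{e:pay} disappears on taking means. Both $p_r$ and $\lambda$ are nondecreasing. Summing over $n$ and using their final values gives
\[
V^*\le V+\tfrac12V^*+\E\sum_r(p_r-L/4)+(\lambda-\lambda_0)\,\E[Z^*\Sigma].
\]
By \eqref{e:sigma} and $Z^*\le1+(Z^*-1)^+$, we have $\E[Z^*\Sigma]\le q\delta(2+\kappa\ln4\rho)$. Now \eqref{e:firm} and \eqref{e:inv} bound $V^*/V$ by half the stated factor. Passing from value to welfare costs a factor of two. Under (CV), \eqref{e:cv} allows $\kappa=1$.
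\end{proof}

\begin{corollary}\label{c:lc}
Suppose the forecast is day-ahead and the solar outputs have a log-concave joint law. Then Algorithm~\ref{alg} is within a factor $O(Kq\log^24\rho)=O(\log^4\Lambda)$ of every fixed allocation that meets (PR).
\end{corollary}

\begin{proof}
Let $Y$ be the allocation's vector of energy loads, and let $z\ge1$. The orthant above $Y/z$ is a Minkowski convex combination of the orthants above $Y$ and $0$. Log-concavity gives $\Pr[s+G\ge Y/z]\ge(1-\delta)^{1/z}\ge1-2\delta/z$. So $\Pr[Z^*>z]\le2\delta/z$. Integrating over $[1,\rho]$ allows $\kappa=2\ln\rho$.
\end{proof}

With a day-ahead forecast the algorithm's allocation is deterministic. Both guarantees then hold under strict accounting as well, with one more factor of two. For general laws, (PR) admits the following crude bound.

\begin{corollary}\label{c:coin}
For every forecast process, some randomized mechanism is $O(\delta^{-1}\log\Lambda)$-competitive under (PR) with the default accounting.
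\end{corollary}

\begin{proof}
With probability $1-\delta$, reject everyone. Otherwise run Algorithm~\ref{alg} with $\lambda=0$. The first and last steps of the proof of Proposition~\ref{p:upper} show that this run is within $O(K)$ of any policy that respects the firm capacities.
\end{proof}

\section{Worst-Case Evaluation}\label{s:lower}

All instances in this section have one facility with one charger, a day-ahead forecast, $\pi=0$, and a constant integer transformer limit $G$. Each user needs one indivisible unit of energy. The parameter $\Lambda$ will not depend on $G$, so (A3) holds once $G$ is large. The mechanisms may be randomized and have unlimited computing power.

\subsection{The Case of a CVaR Limit}

The construction nests the random stopping sequence of one-way trading \cite{EFKT} both inside and outside a game of picking a winner, in the spirit of \cite{AAFL}.

\begin{proposition}\label{p:cube}
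For every $\delta\in(0,1/2]$ and integer $k\ge1$, there is a system satisfying (A1)--(A3) with $\Lambda\le2^{O(k)}/\delta$ on which every mechanism has ratio at least $k^3/20$ under (CV). For $2^k\ge1/\delta$, this is $\Omega(\log^3\Lambda)$.
\end{proposition}

\begin{proof}
Let $\rho=k2^k$ and $H=\rho G$. The charger has $H$ cables and output $H$. There are $\rho$ groups of slots, indexed by $(i,c)\in\{1,\dots,k\}\times\{0,1\}^k$. Each group has $2^k$ slots for each of $k$ rounds. With probability $\delta$, one uniformly random group has no solar output. All other slots have solar output $H-G$.

Call a variable $Y\in\{1,\dots,k\}$ a \emph{height} if $\Pr[Y\ge h]=2^{1-h}$ for $h=1,\dots,k$. Then $\E2^Y=k+1$. All draws below are independent. Draw a height $I$ and run phases $i=1,\dots,I$. Phase $i$ has a uniform secret $c_i\in\{0,1\}^k$. In its round $j$, group $(i,c)$ is \emph{alive} if $c$ and $c_i$ share their first $j$ bits. The round-$j$ slots of the alive groups are offered one after another. To offer a slot, draw a height $Y$ and send $Y$ batches of $H$ users who want only that slot, with values $2^{i+1},\dots,2^{i+Y}$. Here $R=3\rho^2$, and (A1) holds with $U/L\le4^k$.

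Offline, accept $H/2$ users from the last batch of every slot in group $(I,c_I)$. Then $Z=\rho/2$ with probability $\delta/\rho$, and $Z=1/2$ otherwise. So (CV) holds with $\eta=1/2$. The expected value is $(k+1)^2k2^kH/2$.

For a mechanism, let $X_{i,c}$ be the largest load of a slot in group $(i,c)$. Applying \eqref{e:cv} to the event that some group is dark gives $\E\sum_{i,c}X_{i,c}\le H$ on every sequence. Put $\xi_i=\E[\sum_cX_{i,c}\mid I\ge i]$. The mechanism is online, so conditioning on $I=k$ gives the same number. Hence $\sum_i\xi_i\le H$.

Consider an offered slot in phase $i$, and condition on the past and the mechanism's coins. Let $X$ be the current peak load of its group, and let $\Delta$ be the increase of that peak at this slot. Batch $h$ is reached with probability $2^{1-h}$ and pays $2^{i+h}$ per unit. So the first $X$ units sold earn at most $2^{i+1}X$ in expectation. The remaining $\Delta$ units earn at most $2^{i+k}\Delta$.

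A group survives each further round with probability $1/2$. An increase $\Delta$ therefore counts toward $X$ for at most $2^{k+1}$ later slots in expectation. Given $I\ge i$, phase $i$ thus earns at most $(2^{i+1}2^{k+1}+2^{i+k})\xi_i=5\cdot2^{i+k}\xi_i$. Weighting by $\Pr[I\ge i]=2^{1-i}$, the total is at most $10\cdot2^kH$. Some sequence therefore has ratio at least $k^3/20$.
\end{proof}

\subsection{The Case of a Chance Constraint}

\begin{proposition}\label{p:main}
There is an absolute constant $\gamma>0$ with the following property. For all sufficiently large $T$ and all $\delta\in(0,1/2]$, there is a $T$-slot system with a day-ahead forecast and $\Lambda\le18T^3/\delta$ on which the competitive ratio of every mechanism under (PR) is at least
\begin{enumerate}
\item[(a)] $\frac14\min\{1/\delta,\ T^{\gamma/\log\log T}\}$ with the default accounting;
\item[(b)] $\frac16T^{\gamma/\log\log T}$ with strict accounting.
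\end{enumerate}
The hard sequences satisfy (A1)--(A3). Every user has value one and unit demand, and any two stays are equal or disjoint. On each sequence, a fixed allocation admits everyone and meets (PR).
\end{proposition}

For small $\delta$, part (a) gives $1/(4\delta)$ already when $\log\Lambda=O(\log(1/\delta)\log\log(1/\delta))$. On these systems the coin toss of Corollary~\ref{c:coin} is optimal up to that logarithmic factor.

The weather will consist of many independent rare events, called \emph{cells}, each of which darkens a set of slots. Relying on solar output in a slot risks all of its cells, but risking a cell a second time is free. An offline policy reuses the same cells in every epoch. These cells form the graph of a polynomial that fits all the requests. An online mechanism cannot predict the polynomial and must keep paying for new cells. One slot per polynomial would make $T$ exponential, so the main task is to enforce this structure with few slots.

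\subsection{Agreement with Low-Degree Polynomials}

We use one external result, which sharpens the low-degree test of Arora and Sudan \cite{AS}. Degree means total degree unless stated otherwise.

\medskip
\noindent\textbf{Line--point test} \cite[Theorem 1.5]{HKSS}. \emph{There is an absolute $\tau\in(0,1]$ such that the following holds over every field $\F$ of size $Q$. Let $F:\F^k\to\F$, and give each line $\ell$ a polynomial $g_\ell$ on $\ell$ of degree at most $D$. Suppose $\Pr[F(u)=g_\ell(u)]\ge\varepsilon$ for a uniform point $u$ and a uniform line $\ell$ through it, where $\varepsilon>\varepsilon_0>(D/Q)^\tau$. Then $F$ agrees with some polynomial of degree at most $D$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\F^k$.}
\medskip

Fix an integer $C_0\ge12$ with $(C_0-2)\tau>6$. For an integer $J\ge1$ and $0\le j\le J$, put
\[
d_j=16\cdot2^{2^j},\qquad D_j=2\cdot4^jd_j,\qquad m=d_J,\qquad Q=m^{C_0}.
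\]
Let $\F$ be the field of size $Q$, a power of two. Note that $m\ge64$ and $2D_J\le m^2$. For $B\subseteq\F^k\times\F$, define
\[
\|B\|=|B|/Q^k,\qquad \ag(P,B)=\Pr_u[(u,P(u))\in B],\qquad \ag_D(B)=\max_{\deg P\le D}\ag(P,B).
\]
Let $\mathcal P_D(B)$ be the set of polynomials of degree at most $D$ with $\ag(P,B)\ge m^{-3}$. The next two lemmas are standard list-decoding arguments in the form we need.

\begin{lemma}\label{l:list}
If $\|B\|\le m$ and $D\le m^2$, then $|\mathcal P_D(B)|\le2m^4$ and $\sum_{P\in\mathcal P_D(B)}\ag(P,B)\le\|B\|+1$.
\end{lemma}

\begin{proof}
By the Schwartz--Zippel lemma, two distinct such polynomials agree on at most a $D/Q$ fraction of points. Take any $p\le2m^4+1$ members of $\mathcal P_D(B)$. By inclusion--exclusion, their agreements with $B$ sum to at most $\|B\|+p^2D/Q\le\|B\|+1\le2m$. Each agreement is at least $m^{-3}$, so $p\le2m^4$. Both claims follow.
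\end{proof}

\begin{lemma}\label{l:res}
Let $B\subseteq\F^4\times\F$ with $\|B\|\le m$, and let $1\le D\le m^2$. Obtain $B^0$ from $B$ by deleting the graphs of all members of $\mathcal P_D(B)$. For a line $\ell$, let $\res(\ell)$ be the maximum of $\Pr_{u\in\ell}[(u,g(u))\in B^0]$ over polynomials $g$ on $\ell$ of degree at most $D$. Then $\E_\ell\res(\ell)\le2m^{-2}$.
\end{lemma}

\begin{proof}
Suppose not, and choose a maximizer $g_\ell$ on every line. At most an $m^{-2}$ fraction of points $u$ occur in more than $m^3$ pairs of $B^0$. Delete all pairs at those points to get $B^1$. Then $\Pr[(u,g_\ell(u))\in B^1]>m^{-2}$.

Choose $F(u)$ independently at each point. Take each $b$ with $(u,b)\in B^1$ with probability $m^{-3}$. With the remaining probability, take a uniform element of $\F$. The quantity $\Pr_{u,\ell}[F(u)=g_\ell(u)]$ has mean at least $m^{-5}$. Hence it is at least $m^{-5}/2$ with probability at least $m^{-5}/2$.

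Every $P$ of degree at most $D$ has $\ag(P,B^1)<m^{-3}$. Its expected agreement with $F$ is thus at most $m^{-6}+1/Q\le2m^{-6}$. By Hoeffding's inequality and a union bound, some such $P$ has agreement above $3m^{-6}$ with probability at most
\[
Q^{(D+1)^4}\exp(-2Q^4m^{-12})\le\exp(Q\ln Q-2Q^3)<m^{-5}/2.
\]
So some $F$ passes the line--point test with $\varepsilon=m^{-5}/2$, yet has agreement at most $3m^{-6}$ with every $P$. The cited theorem with $\varepsilon_0=m^{-6}$ gives agreement at least $m^{-5}/2-m^{-6}>3m^{-6}$, a contradiction.
\end{proof}

\subsection{A Recursive Gadget}

A \emph{gadget} has finitely many \emph{tests} and weighted \emph{cells}. Each test has a \emph{location} in $\F^2$, and all locations have equally many tests. All tests have the same number of \emph{answers}. Each answer has a \emph{label} in $\F$ and a set of cells. Later a test will become a parking stay, and its answers will be the slots of that stay.

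A \emph{selection} picks at most one answer for each test. Its \emph{cost} is the total weight of the cells used, each counted once. For $A\subseteq\F^2\times\F$, let $\mu(A)$ be the fraction of all tests that are answered and whose location and chosen label form a pair in $A$.

\begin{lemma}\label{l:gadget}
For $0\le j\le J$ there is a gadget $\mathcal H_j$, with at most $Q^{2+10j}$ tests and with $Q^{1024+j}$ answers per test, such that:
\begin{enumerate}
\item[(i)] For every bivariate $h$ of degree below $d_j$ in each variable, some selection of cost at most $2j+1$ answers every test, using label $h(x)$ at location $x$.
\item[(ii)] Every selection of cost $c$ satisfies $\mu(A)\le c\,\big(\ag_{D_j}(A)+3j/m\big)$ for all $A$.
\end{enumerate}
\end{lemma}

The error in (ii) grows only additively with $j$, as in the composition theorem of \cite{DHK}. This allows one field of size polynomial in $m$ to serve at all levels.

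\begin{proof}
Gadget $\mathcal H_0$ has one test per location. It has one cell of weight one for each polynomial $h$ of degree below $d_0=32$ in each variable. The test at $x$ has one answer for each $h$, with label $h(x)$ and that single cell. Both properties are immediate.

\emph{Construction for $j\ge1$.} Put $e_j=\sqrt{d_j}=d_{j-1}/4$ and $\phi(x)=(x_1,x_1^{e_j},x_2,x_2^{e_j})$. A \emph{frame} is a triple $(x,\xi,\zeta)$ with $x\in\F^2$, $\xi\in\F^4$ and $\zeta\in\F^4\setminus\{0\}$. It defines the surface
\[
\Gamma(\sigma,\omega)=\phi(x)+\sigma(\xi+\omega\zeta).
\]
The cells of $\mathcal H_j$ are:
\begin{itemize}
\item one \emph{fee} cell of weight one;
\item a \emph{table} cell of weight $Q^{-4}$ for each element of $\F^4\times\F$;
\item for each frame and each $b\in\F$, the cells of a separate copy of $\mathcal H_{j-1}$, with weights divided by the number of frames.
\end{itemize}
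A test consists of a frame and a test of $\mathcal H_{j-1}$. Its location is the frame's $x$. An answer consists of a label $b$ and an answer to the inner test in the copy for that frame and $b$. Let the inner location be $(\sigma,\omega)$ and the inner label be $b'$. The answer uses the inner answer's cells, the fee cell, and the table cell
\begin{equation}\label{e:cell}
\big(\Gamma(\sigma,\omega),\ b+\sigma b'\big).
\end{equation}
There are fewer than $Q^{10}$ frames, which gives the size bounds.

\emph{Property (i).} Writing exponents in base $e_j$ gives $h=P\circ\phi$, where $P$ has degree below $e_j$ in each of its four variables. For each frame take $b=h(x)$. Then $P\circ\Gamma=b+\sigma h'$, where $h'$ has degree below $4e_j=d_{j-1}$ in each variable. Use the selection for $h'$ in the corresponding copy. All table cells used lie on the graph of $P$. The cost is at most $1+1+(2j-1)$.

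\emph{Property (ii).} We may assume the selection is nonempty. Let $B$ be its set of table cells. Then $c=1+\|B\|+c'$, where $c'$ is the average over frames of the unscaled inner costs, summed over $b$. If $\|B\|>m$, the claimed bound exceeds one. Otherwise put $\mathcal P=\mathcal P_{D_{j-1}}(B)$, and define $B^0$ and $\res$ as in Lemma~\ref{l:res}.

Call an answered test \emph{explained} if its table cell lies on the graph of some $P\in\mathcal P$ with $P(\phi(x))=b$. Take a uniform test. Given $x$ and $\sigma\ne0$, the point $\Gamma(\sigma,\omega)$ is uniform in $\F^4$. Also $\deg(P\circ\phi)\le e_jD_{j-1}=D_j$. By Lemma~\ref{l:list}, the explained tests contribute to $\mu(A)$ at most
\begin{equation}\label{e:expl}
\frac1Q+\sum_{P\in\mathcal P}\ag(P\circ\phi,A)\,\ag(P,B)\le\frac1m+(1+\|B\|)\ag_{D_j}(A).
\end{equation}

It remains to count the answered tests that are not explained. For fixed $\sigma\ne0$ and a uniform frame, $\Gamma(\sigma,\cdot)$ is a uniform line. Call a frame \emph{bad} if the average of $\res(\Gamma(\sigma,\cdot))$ over $\sigma\ne0$ exceeds $1/m$. By Lemma~\ref{l:res} and Markov's inequality, at most a $2/m$ fraction of frames is bad.

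Fix a frame that is not bad, and a label $b$. Let $A'$ contain the pairs $((\sigma,\omega),b')$ for which \eqref{e:cell} lies in $B^0$, or on the graph of some $P\in\mathcal P$ with $P(\phi(x))\ne b$. Every unexplained test with this frame and label has its inner pair in $A'$.

Let $h'$ have degree at most $D_{j-1}$, and put $b'=h'(\sigma,\omega)$ for uniform $(\sigma,\omega)$. For fixed $\sigma$, the polynomial $b+\sigma h'$ has degree at most $D_{j-1}$ in $\omega$. So \eqref{e:cell} lies in $B^0$ with probability at most $1/Q+1/m$. If $P(\phi(x))\ne b$, then $P\circ\Gamma-b-\sigma h'$ is nonzero at $\sigma=0$ and has degree at most $2D_{j-1}\le m^2$. It vanishes with probability at most $m^2/Q$. Hence
\[
\ag_{D_{j-1}}(A')\le\frac1Q+\frac1m+\frac{2m^4\cdot m^2}{Q}\le\frac2m.
\]
Apply the induction hypothesis in each copy, sum over $b$, and average over frames. The unexplained answered tests form a fraction of at most $2/m+c'(2/m+3(j-1)/m)$. Adding \eqref{e:expl} gives
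\[
\mu(A)\le(1+\|B\|)\ag_{D_j}(A)+(1+c')\,3j/m,
\]
which implies (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

\emph{The online game.} Fix distinct $\beta_1,\dots,\beta_m\in\F$. For each $i\le m$ and $z\in\F$, let \emph{block} $(i,z)$ be a separate copy of $\mathcal H_J$ with weights divided by $m$. Add a \emph{main} cell of weight $1/Q$ for each element of $\F\times\F$. An answer in block $(i,z)$ with location $x$ and label $b$ also uses the main cell
\[
\big(x_1,\ z+(x_1-\beta_i)b\big).
\]
Draw $z_1,\dots,z_m$ independently and uniformly. In epoch $i$, a player learns $z_i$ and makes a selection in block $(i,z_i)$. The \emph{score} is the fraction of presented tests that are answered. The cost $c$ is the total weight of all cells used.

\emph{Offline play.} Let $f$ be the polynomial of degree below $m$ with $f(\beta_i)=z_i$ for all $i$. In epoch $i$, apply Lemma~\ref{l:gadget}(i) to the polynomial $h(x)=(f(x_1)-z_i)/(x_1-\beta_i)$. Every main cell used lies on the graph of $f$. The score is one, and the cost is at most $c_0=2J+2$.

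\emph{Online play.} Let $B_i$ be the set of main cells used before epoch $i$. Call the epoch \emph{lucky} if $\|B_i\|\le m$ and $z_i=P(\beta_i)$ for some $P\in\mathcal P_{D_J+1}(B_i)$. Since $z_i$ is independent of $B_i$, Lemma~\ref{l:list} bounds this probability by $2m^4/Q\le1/m$. So the fraction $\chi$ of lucky epochs has $\E\chi\le1/m$.

Suppose $c\le m$ and epoch $i$ is not lucky. Put $A=\{(x,b):(x_1,z_i+(x_1-\beta_i)b)\in B_i\}$. Take any $h$ of degree at most $D_J$ and fix $x_2$. The univariate polynomial $z_i+(x_1-\beta_i)h(x_1,x_2)$ equals $z_i$ at $\beta_i$, so it is not in $\mathcal P_{D_J+1}(B_i)$. Averaging over $x_2$ gives $\ag_{D_J}(A)\le1/m$.

Let $c_i$ be the unscaled gadget cost of the epoch. By Lemma~\ref{l:gadget}(ii), at most a $c_i(3J+1)/m$ fraction of its tests is answered with a main cell from $B_i$. Each new main cell determines $x_1$, and so serves at most a $1/Q$ fraction of the epoch's tests. Now $c$ equals $\frac1m\sum_ic_i$ plus the weight of the main cells used. Averaging over epochs gives
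\begin{equation}\label{e:score}
\text{score}\le\min\Big\{1,\ \theta\frac c{c_0}\Big\}+\chi,\qquad\text{where }\ \theta=\frac{(3J+1)c_0}{m}.
\end{equation}
If $c>m$, the minimum equals one. So \eqref{e:score} holds in every outcome.

\emph{The facility.} Let $W$ be the number of answers per test, and put $H=mWG$. The charger has $H$ cables and output $H$. Create one slot for every answer of every test in every block, with the answers of a test placed consecutively. Each cell of weight $w$ is \emph{active} with probability $1-e^{-\delta w/c_0}$, independently of the others. A slot has solar output zero if one of its cells is active, and $H$ otherwise. This law does not depend on $z_1,\dots,z_m$.

In epoch $i$, each test of block $(i,z_i)$ sends $H$ users. Each stays for that test's $W$ slots, needs one unit of energy, and has value one. Offline, charge them all in the slot of the answer chosen in the offline play. This admits everyone. An overload requires an active cell among cells of total weight at most $c_0$. Its probability is at most $1-e^{-\delta}\le\delta$.

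\emph{From a mechanism to a player.} For each test, select the first slot that the mechanism loads beyond $G$, if there is one. This defines an online player, independent of the weather. An unanswered test admits at most $WG=H/m$ users. So the fraction of users admitted is at most the score plus $1/m$.

Put $u=\delta c/c_0$. If any cell used by the player is active, there is an overload. Averaging (PR) over the request sequences gives
\begin{equation}\label{e:risk}
\E[1-e^{-u}]\le\delta.
\end{equation}

For part (a), note that $\min\{1,\theta u/\delta\}\le2\max\{1,\theta/\delta\}(1-e^{-u})$. By \eqref{e:score} and \eqref{e:risk}, the expected fraction admitted is at most
\[
2\max\{\delta,\theta\}+2/m\le4\max\{\delta,\theta\}.
\]

For part (b), the mechanism avoids overload with conditional probability at most $e^{-u}$. Since $ue^{-u}\le1-e^{-u}$, its expected welfare per user is at most
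\[
(\theta/\delta)\,\E[ue^{-u}]+2/m\le3\theta.
\]
The offline allocation earns at least $1-\delta\ge1/2$ per user. In both parts, some fixed sequence is at least as bad as the average.

\emph{Size.} The number of slots is at most $mQ^{1027+11J}\le m^{C_1J}$ for an absolute constant $C_1$. Given a large $T$, choose the largest $J$ with $d_J^{C_1J}\le T$, and pad with unused slots. Then $J\le\log_2\log_2T$. Since $d_{J+1}\le m^2$, we also have $T<m^{2C_1(J+1)}$. As $\theta=O(J^2/m)$, it follows that $1/\theta\ge T^{\gamma/\log\log T}$ for an absolute $\gamma>0$.

Finally, $R=3T$ and $\rho=1+mW\le T$. Assumption (A1) holds with $L=H/(W+2)$ and $U=2H$, so $U/L\le6T$. Hence $\Lambda\le18T^3/\delta$. \hfill$\square$

\section{Conclusion}

Irrevocable reservations can be sold against any known solar forecast process with a polylogarithmic guarantee, provided that (A1)--(A3) hold and overload risk is limited by CVaR. The optimal worst-case ratio is then $\Theta(\log^3\Lambda)$ for each fixed risk level. A limit on the probability of overload behaves very differently. Its ratio can be of order $1/\delta$, and almost polynomial in the horizon when overloaded days earn nothing.

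The last lower bound is asymptotic, and its weather correlations are artificial. It rules out a guarantee for all forecasts, while Corollary~\ref{c:lc} shows that structure in the forecast can restore one against fixed allocations. It remains open whether the exponent $\Omega(1/\log\log T)$ can be made constant, and which evolving forecasts admit polylogarithmic ratios under a chance constraint.

\end{document}
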